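\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\sd}{\preceq_{\mathsf{SD}}}
\newcommand{\TO}{\tilde{O}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of Near-Optimal Regret for\\ Monotone Stochastic Problems with Semi-Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

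\begin{document}
\maketitle

\begin{abstract}
A learner solves a stochastic optimization problem on $n$ independent random variables for $T$ periods. The distributions are unknown, and the learner sees only the variables that it probes. Zhuo and Nagarajan proved regret $\TO(\sqrt{nkT})$ for weakly monotone problems with supports of size $k$, and $\TO(\sqrt{nT})$ for strongly monotone problems with general distributions. We give one short, elementary proof of both theorems. In place of the chain rule for Hellinger distance, we use the fact that Jensen's inequality for a concave quadratic survives a small change of measure. In place of a Bernstein-type correction to the empirical distribution function $G$, we subtract a constant from $\arcsin\sqrt{G}$. The only outside tools are the Chernoff bound and textbook properties of Hellinger distance. When $k\ge\log^2T$, the proof also improves the first bound by a factor of $\log T$.
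\end{abstract}

\section{Introduction}
In a stochastic optimization problem, part of the input is random, and a policy decides adaptively which random variables (r.v.s) to examine. Prophet inequality, Pandora's box and stochastic knapsack are standard examples. The classical algorithms for these problems take the distributions as input.

Agarwal, Ghuge, Nagarajan and Zhuo~\cite{AGNZ} showed that, for ``monotone'' problems, such an algorithm can be turned into an online learner with regret $\TO(n\sqrt{kT})$. Here $n$ is the number of r.v.s, $k$ bounds their support sizes and $T$ is the number of periods. Zhuo and Nagarajan~\cite{ZN} improved this to $\TO(\sqrt{nkT})$, and to $\TO(\sqrt{nT})$ under strong monotonicity. Their proof imports Jayram's chain rule for Hellinger distance~\cite{Jay}, the empirical Bernstein inequality~\cite{MP}, and Hellinger estimates for empirical and shifted distributions from~\cite{GHTZ}.

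Our contribution is a proof of both theorems of~\cite{ZN} that needs none of these results. Its two main calculations are completing a square and integrating $1/\sin2\theta$.

\subsection{Problem Definition}
We use the model of~\cite{AGNZ,ZN}.

\paragraph{Stochastic Optimization with Known Distributions.}
A problem $\cP$ has $n$ items with independent values $X_i\sim\cD_i$, and we write $\bD=\cD_1\times\dots\times\cD_n$. Probing an item reveals its value. A \emph{policy} $\sigma$ is a decision tree. In each \emph{state} (the sequence of items probed so far, with their values) it either probes a new item or stops and pays a cost in $[0,f_{\max}]$ determined by that state. Policies may be randomized, and all maps are assumed measurable. The problem specifies which policies are feasible. Let $f(\sigma|\bD)$ be the expected cost of $\sigma$, and $\OPT(\bD)$ its minimum over feasible policies. An $\alpha$-approximation algorithm $\ALG$ takes a product distribution $\bE$ and returns, in polynomial time, a feasible $\sigma$ with $f(\sigma|\bE)\le\alpha\cdot\OPT(\bE)$.

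As in the sampling algorithm of~\cite{ZN}, values lie in a known range, normalized to $[0,1]$. The supports need not be known. If an item has a prescribed finite domain, we scale its largest point to $1$, and all our estimates then stay within that domain.

\paragraph{Online Semi-Bandit Learning.}
Now $\bD$ is fixed but unknown. In each period $t=1,\dots,T$, where $T\ge2$, the learner chooses a feasible policy $\sigma^t$ and runs it on a fresh draw from $\bD$. It observes the values of the probed items and nothing else. Its \emph{$\alpha$-regret} is
\[
\sum_{t=1}^T\E\big[f(\sigma^t|\bD)\big]-\alpha\cdot T\cdot\OPT(\bD).
\]

\subsection{Results and Techniques}
We write $F_\cD$ for the cumulative distribution function (CDF) of $\cD$.

\begin{definition}[Stochastic Dominance]
We write $\cD\sd\cE$ if $F_\cE\le F_\cD$ everywhere. For product distributions, $\bD\sd\bE$ means that $\cD_i\sd\cE_i$ for every $i$.
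\end{definition}

\begin{definition}[Weak and Strong Monotonicity]
A problem is \emph{weakly monotone} if $\bD\sd\bE$ implies $\OPT(\bE)\le\OPT(\bD)$. It is \emph{strongly monotone} if $\bD\sd\bE$ implies $f(\sigma^*_\bD|\bE)\le f(\sigma^*_\bD|\bD)$, where $\sigma^*_\bD$ is the optimal policy for $\bD$.
\end{definition}

In case of ties, $\sigma^*_\bD$ is the optimal policy returned by the offline algorithm, as in the proofs of~\cite{ZN}. The strong property implies the weak one. We have stated the definitions for up-monotone minimization problems; Appendix~\ref{app:variants} covers the other direction and maximization.

\begin{theorem}\label{thm:weak}
Let $\cP$ be weakly monotone with an $\alpha$-approximation algorithm, and let each $\cD_i$ have support size at most $k$. Then Algorithm~\ref{alg:main} runs in polynomial time and has $\alpha$-regret
\[
O\Big(\big(\sqrt{nkT\log T}+\sqrt{nT}\log^{3/2}T\big)f_{\max}\Big).
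\]
\end{theorem}

This implies the bound $O\big((\sqrt{nkT}\log^{3/2}T+n\log T)f_{\max}\big)$ of \cite[Theorem~1]{ZN}. The algorithm follows the optimistic scheme of~\cite{AGNZ}: in each period it runs $\ALG$ on an estimate that dominates $\bD$ with high probability. The analysis in~\cite{ZN} has two substantial parts, and we simplify both.

The first part is a \emph{stability} bound, which compares the cost of a policy under two distributions. We apply $\phi(z)=z-\eta z^2$ to the policy's expected final cost as the execution proceeds. The curvature of $\phi$ absorbs the first-order error of each probe, leaving only a squared Hellinger distance. The resulting bound is linear in these squared distances, so it can be added directly over probes and periods. It holds for discrete and general distributions alike.

The second part is the construction of the dominating estimate. In the scale $\arcsin\sqrt{F}$, the empirical CDF has a confidence band of constant width, so we subtract that constant. The result is visibly a CDF. Moreover, this operation amounts to translating one fixed density, $\sin2\theta$, whatever the distribution may be. One integral therefore bounds its effect in Hellinger distance.

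The same algorithm and lemmas give \cite[Theorem~2]{ZN}.

\begin{theorem}\label{thm:strong}
Let $\cP$ be strongly monotone with an exact algorithm, and let the $\cD_i$ be arbitrary distributions on $[0,1]$. Then Algorithm~\ref{alg:main} has $1$-regret $O\big(\sqrt{nT}\log^{3/2}(T)\,f_{\max}\big)$.
\end{theorem}

\begin{remark}\label{rem:approx}
As in \cite[Remark~3]{ZN}, this bound also holds for the $\alpha$-regret when $\cP$ is weakly monotone and $\ALG$ is an $\alpha$-approximation algorithm satisfying
\begin{equation}\label{eq:policy-monotone}
f(\ALG(\bE)\,|\,\bM)\le f(\ALG(\bE)\,|\,\bE)\qquad\text{whenever }\bE\sd\bM .
\end{equation}
\end{remark}

\subsection{Related Work}
The optimistic scheme, and the idea of charging an item only when it is probed, are from~\cite{AGNZ}. Liu et al.~\cite{Liu} obtained regret $\TO(\sqrt{nT})$ for prophet inequality and Pandora's box. Hu and Ghuge~\cite{HG} proved the strongly monotone bound at about the same time as~\cite{ZN}, also from the Hellinger chain rule and the estimates of~\cite{GHTZ}. Both papers trap the estimate between the true distribution and a shifted copy of it. We keep this device, which goes back to work on sample complexity~\cite{GHZ,GHTZ}.

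Harada, Kawase and Sumita~\cite{HKS} analyze an optimistic dynamic program that needs no monotonicity. They impose Bernstein-type constraints on all intervals and bound each one-step error in terms of a conditional variance. They then bound the total variance by telescoping squares and finish with Cauchy--Schwarz. For monotone problems on finite domains they also obtain $\alpha$-regret $\TO(\sqrt{nkT})$, by selecting a single product distribution from their confidence sets. Their support-free bounds assume a level-set condition rather than strong monotonicity.

Our potential $\phi$ is a compressed form of such variance arguments. These also appear in the bounded-variation results of~\cite{HG} and earlier in reinforcement learning~\cite{AOM,WZLS}. In particular, Lemma~\ref{lem:jensen} is a close relative of the mean-to-variance inequality stated in \cite[Lemma~1]{WZLS}. Compared with~\cite{HKS}, we need no separate variance bound and no selection from a confidence set, and one explicit estimate serves for both theorems.

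The map $p\mapsto\arcsin\sqrt p$ is the classical variance-stabilizing transformation of the binomial distribution; see~\cite{Ans}. The band in Lemma~\ref{lem:band} is a relaxation of the likelihood band of Berk and Jones~\cite{BJ} and Owen~\cite{Owen}. Lemma~\ref{lem:shift} plays the role of \cite[Lemmas~25 and~26]{GHTZ}. The integral in its proof is the familiar one for translates of a density, such as the triangular density, that vanishes linearly at its endpoints.

\section{Preliminaries}
We scale costs so that $f_{\max}=1$. The $\alpha$-regret is then at most $T$, so we may assume $n\le T$. We write $z^+=\max\{z,0\}$.

\begin{definition}
If $\cD$ and $\cE$ have densities $p$ and $q$ with respect to a common measure, such as $\cD+\cE$, their squared Hellinger distance is $\Hel^2(\cD,\cE)=\frac12\int(\sqrt p-\sqrt q)^2\in[0,1]$.
\end{definition}

We use two textbook facts \cite[Chapter~7]{PW}. First, $\Hel$ satisfies the triangle inequality. Second, applying the same measurable map to two r.v.s cannot increase the Hellinger distance between their laws (data processing).

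Define the \emph{angle} of a probability $p$ to be $a(p)=\arcsin\sqrt p\in[0,\pi/2]$. In this scale, the Chernoff bound has no variance term.

\begin{lemma}\label{lem:chernoff}
Let $Z\sim\mathrm{Bin}(m,p)$ with $0<p<1$, let $y\in[0,1]$, and put $\eps=|a(y)-a(p)|$. Then $\Pr[Z\ge my]\le e^{-m\eps^2}$ if $y\ge p$, and $\Pr[Z\le my]\le e^{-m\eps^2}$ if $y\le p$.
\end{lemma}
\begin{proof}
The Chernoff bound \cite[Theorem~1]{Hoe} states that the tail in question is at most $e^{-m\,\mathrm{kl}(y,p)}$, where $\mathrm{kl}(y,p)=y\ln\frac yp+(1-y)\ln\frac{1-y}{1-p}$. By concavity of the logarithm,
\[
\mathrm{kl}(y,p)\ \ge\ -2\ln\Big(\sqrt{yp}+\sqrt{(1-y)(1-p)}\Big)\ =\ -2\ln\cos\eps\ \ge\ \eps^2 .\qedhere
\]
\end{proof}

\section{Weakly Monotone Problems}
This section proves Theorem~\ref{thm:weak}. All its lemmas hold for arbitrary distributions on $[0,1]$. The support size enters only in the final step.

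\subsection{Stability Lemma via a Concave Potential}
Fix $\eta\in(0,1]$ and let $\phi(z)=z-\eta z^2$. For $z\in[0,1]$ we have $|\phi'(z)|\le1$ and $z-\eta\le\phi(z)\le z$. When $\cD=\cE$, the next lemma is Jensen's inequality.

\begin{lemma}\label{lem:jensen}
For any distributions $\cD,\cE$ and any function $g$ with values in $[0,1]$,
\[
\E_\cD[\phi(g)]\ \le\ \phi(\E_\cE[g])+\frac4\eta\,\Hel^2(\cD,\cE).
\]
\end{lemma}
\begin{proof}
Let $p,q$ be densities of $\cD,\cE$, and put $v=\E_\cE[g]$, $\Delta=g-v$ and $r=|\sqrt p-\sqrt q|$. Since $\phi(g)=\phi(v)+\phi'(v)\Delta-\eta\Delta^2$ and $\int q\Delta=0$,
\[
\E_\cD[\phi(g)]-\phi(v)=\int\Big(\phi'(v)(p-q)\Delta-\eta p\Delta^2\Big).
\]
We have $|p-q|=r(\sqrt p+\sqrt q)\le r^2+2r\sqrt p$ and $|\Delta|\le1$. So the integrand is at most
\[
r^2+2r\sqrt p\,|\Delta|-\eta p\Delta^2
\ =\ r^2+\frac{r^2}{\eta}-\frac{(r-\eta\sqrt p\,|\Delta|)^2}{\eta}
\ \le\ \frac{2r^2}{\eta}.
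\]
Finally, $\int r^2=2\Hel^2(\cD,\cE)$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stability}
Let $\bD,\bE$ be product distributions, and let $Q_i(\sigma)$ be the probability under $\bD$ that policy $\sigma$ probes item $i$. Then
\[
f(\sigma|\bD)-f(\sigma|\bE)\ \le\ \eta+\frac4\eta\sum_{i=1}^nQ_i(\sigma)\,\Hel^2(\cD_i,\cE_i).
\]
\end{lemma}
\begin{proof}
The inequality is preserved by averaging over the internal randomness of $\sigma$, so assume that $\sigma$ is deterministic. Let $v(s)\in[0,1]$ be the expected cost when $\sigma$ continues from state $s$ and the remaining items follow $\bE$. If $\sigma$ probes item $i$ at $s$, and $(s,x)$ is the state after seeing value $x$, then $v(s)=\E_{x\sim\cE_i}[v(s,x)]$.

Now run $\sigma$ under $\bD$ and track $\phi(v(s))$. Given the current state, the next probed item $i$ has law $\cD_i$. By Lemma~\ref{lem:jensen} with $g=v(s,\cdot)$, this probe increases $\phi(v(s))$ by at most $\frac4\eta\Hel^2(\cD_i,\cE_i)$ in conditional expectation. At the root $v$ equals $f(\sigma|\bE)$, and at a leaf it equals the cost paid. Adding over the at most $n$ probes,
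\[
\E_\bD[\phi(\text{cost})]\ \le\ \phi\big(f(\sigma|\bE)\big)+\frac4\eta\sum_{i=1}^nQ_i(\sigma)\,\Hel^2(\cD_i,\cE_i).
\]
The lemma follows from $z-\eta\le\phi(z)\le z$.
\end{proof}

\subsection{Dominating Estimates via an Angle Shift}
For a distribution $\cD$ on $[0,1]$, let $A_\cD(x)=a(F_\cD(x))$. Thus $\cD\sd\cE$ exactly when $A_\cE\le A_\cD$ on $[0,1)$.

\begin{definition}[Angle Shift]
For $\eps\ge0$, the distribution $S_\eps\cD$ on $[0,1]$ is defined by
\[
A_{S_\eps\cD}(x)=\big(A_\cD(x)-\eps\big)^+\qquad\text{for }0\le x<1 .
\]
That is, its CDF on $[0,1)$ is $\sin^2\big((A_\cD(x)-\eps)^+\big)$, and the remaining mass is placed at $1$.
\end{definition}

This CDF is nondecreasing and right-continuous because $A_\cD$ is. We need two properties of the shift.

\begin{lemma}\label{lem:band}
Let $\cG$ be the empirical distribution of $m$ independent samples from $\cD$, and let $\eps>0$. With probability at least $1-2me^{-m\eps^2}$,
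\[
\cD\ \sd\ S_\eps\cG\ \sd\ S_{2\eps}\cD .
\]
\end{lemma}
\begin{proof}
It suffices to show that $|A_\cG-A_\cD|\le\eps$ everywhere, since then $A_\cD\ge(A_\cG-\eps)^+\ge(A_\cD-2\eps)^+$. Generate the samples by applying the quantile function of $\cD$ to $m$ independent uniform r.v.s on $[0,1]$, and let $W$ be the empirical CDF of the uniforms. Then $F_\cG=W\circ F_\cD$, so we need only $|a(W(u))-a(u)|\le\eps$ for all $u\in[0,1]$.

Suppose that $a(W(u))>a(u)+\eps$ for some $u$, and write $W(u)=j/m$, where $1\le j\le m$. The point $p_j\in(0,1)$ defined by $a(p_j)=a(j/m)-\eps$ exceeds $u$, so $W(p_j)\ge j/m$. For each fixed $j$, this last event has probability at most $e^{-m\eps^2}$ by Lemma~\ref{lem:chernoff}. Likewise, $a(W(u))<a(u)-\eps$ forces $W(p'_j)\le j/m$ for some $0\le j<m$, where $a(p'_j)=a(j/m)+\eps<\pi/2$. Take a union bound over these at most $2m$ events.
\end{proof}

\begin{lemma}\label{lem:shift}
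For every distribution $\cD$ on $[0,1]$ and every $\eps>0$,
\[
\Hel^2(\cD,S_\eps\cD)\ \le\ \eps^2\Big(3+2\big(\ln\tfrac1\eps\big)^+\Big).
\]
\end{lemma}
\begin{proof}
Let $\Theta$ have CDF $\sin^2\theta$ on $[0,\pi/2]$. Its density $\rho$ equals $\sin2\theta$ on this interval and $0$ elsewhere, so $\rho$ is $2$-Lipschitz on $\mathbb R$. Let $\psi(\theta)$ be the least $x\in[0,1]$ with $A_\cD(x)\ge\theta$, or $1$ if there is none. For $x\in[0,1)$, we have $\psi(\theta)\le x$ exactly when $\theta\le A_\cD(x)$. Hence $\psi(\Theta)\sim\cD$ and $\psi(\Theta+\eps)\sim S_\eps\cD$. By data processing,
\[
2\Hel^2(\cD,S_\eps\cD)\ \le\ \int_0^{\pi/2+\eps}\Big(\sqrt{\rho(\theta)}-\sqrt{\rho(\theta-\eps)}\Big)^2d\theta .
\]
Since $(\sqrt b-\sqrt c)^2$ is at most both $|b-c|$ and $(b-c)^2/b$, the integrand is at most both $2\eps$ and $4\eps^2/\rho(\theta)$. The interval $[\eps,\pi/2-\eps]$, if nonempty, contributes at most
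\[
4\eps^2\int_\eps^{\pi/2-\eps}\frac{d\theta}{\sin2\theta}\ =\ 4\eps^2\ln\cot\eps\ \le\ 4\eps^2\ln\tfrac1\eps .
\]
The rest of the range has length at most $3\eps$ and contributes at most $6\eps^2$.
\end{proof}

\subsection{Bounding the Regret}
For $m\ge1$, let $\cG_{i,m}$ be the empirical distribution of the first $m$ samples of item $i$, and set
\[
\eps_m=2\sqrt{\frac{\ln T}{m}},\qquad \cE_{i,m}=S_{\eps_m}\cG_{i,m}.
\]
Let $\cE_{i,0}$ be the point mass at $1$. Let $N_i^t$ be the number of probes of item $i$ before period $t$.

\begin{algorithm}[ht]
\caption{Optimism by Angle Shift}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State form $\bE^t=\prod_{i=1}^n\cE_{i,N_i^t}$.
\State play $\sigma^t=\ALG(\bE^t)$ and record the values of the probed items.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm has no initial exploration phase and does not need to know $k$.

\paragraph{The good event.}
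For the analysis, draw $T$ independent samples of each item in advance, and let the $m$-th probe of an item reveal its $m$-th sample. This does not change the law of the process (see \cite[Section~4.6]{LS}), and it defines $\cE_{i,m}$ whether or not item $i$ is probed $m$ times. Call the samples \emph{good} if
\begin{equation}\label{eq:good}
\cD_i\ \sd\ \cE_{i,m}\ \sd\ S_{2\eps_m}\cD_i\qquad\text{for all $i$ and all }1\le m<T .
\end{equation}
By Lemma~\ref{lem:band}, this fails with probability at most $n\sum_{m<T}2mT^{-4}\le1/T$. The point mass $\cE_{i,0}$ always dominates $\cD_i$. So for good samples $\bD\sd\bE^t$ in every period, and weak monotonicity gives
\begin{equation}\label{eq:optimism}
f(\sigma^t|\bE^t)\ \le\ \alpha\cdot\OPT(\bE^t)\ \le\ \alpha\cdot\OPT(\bD).
\end{equation}

\paragraph{Summing over periods.}
We state the summation for general comparison distributions, so that it applies to both theorems.

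\begin{lemma}\label{lem:regret}
For each item $i$ and $0\le m<T$, let $\cM_{i,m}$ be a distribution determined by $\cD_i$ and the first $m$ samples of item $i$. Put $\bM^t=\prod_i\cM_{i,N_i^t}$. Suppose that, for some $B\ge1$:
\begin{enumerate}
\item[(a)] for good samples, $f(\sigma^t|\bM^t)\le\alpha\cdot\OPT(\bD)$ for all $t$;
\item[(b)] $\E[\Hel^2(\cD_i,\cM_{i,m})]\le B/m$ for all $i$ and all $1\le m<T$.
\end{enumerate}
Then the $\alpha$-regret is at most $1+4\sqrt{nBT(2+\ln T)}$.
\end{lemma}
\begin{proof}
Write $h_{i,m}=\Hel^2(\cD_i,\cM_{i,m})$, and let $P_t$ be the set of items probed in period $t$. Given the past and $\sigma^t$, the distribution $\bM^t$ is fixed, and $i\in P_t$ with probability $Q_i(\sigma^t)$. So Lemma~\ref{lem:stability} gives
\[
\E\big[f(\sigma^t|\bD)\big]\ \le\ \E\big[f(\sigma^t|\bM^t)\big]+\eta+\frac4\eta\,\E\Big[\sum_{i\in P_t}h_{i,N_i^t}\Big].
\]
The first term on the right is at most $\alpha\cdot\OPT(\bD)+1/T$, by (a) and the failure probability of~\eqref{eq:good}. Each probe of item $i$ increases its counter. Hence, when we sum over $t$, each $h_{i,m}$ appears at most once. By (b) and $h_{i,0}\le1$,
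\[
\E\Big[\sum_{t=1}^T\sum_{i\in P_t}h_{i,N_i^t}\Big]\ \le\ \sum_{i=1}^n\sum_{m=0}^{T-1}\E[h_{i,m}]\ \le\ nB(2+\ln T)\ =:\ K .
\]
The $\alpha$-regret is therefore at most $1+\eta T+4K/\eta$. Choose $\eta=2\sqrt{K/T}$ if this is at most $1$. Otherwise the trivial bound $T<2\sqrt{KT}$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Take $\cM_{i,m}=\cE_{i,m}$, so that (a) is~\eqref{eq:optimism}. For (b), let $p_x$ and $\hat p_x$ be the masses of $\cD_i$ and $\cG_{i,m}$ at a support point $x$ of $\cD_i$. Then
\[
2\,\E\big[\Hel^2(\cD_i,\cG_{i,m})\big]\ \le\ \sum_x\frac{\E[(\hat p_x-p_x)^2]}{p_x}\ =\ \sum_x\frac{1-p_x}{m}\ \le\ \frac km .
\]
The triangle inequality gives $\Hel^2(\cD_i,\cE_{i,m})\le2\Hel^2(\cD_i,\cG_{i,m})+2\Hel^2(\cG_{i,m},\cE_{i,m})$. Applying Lemma~\ref{lem:shift} to $\cG_{i,m}$ and using $1/\eps_m\le\sqrt T$, we get
\[
\E\big[\Hel^2(\cD_i,\cE_{i,m})\big]\ \le\ \frac km+2\eps_m^2(3+\ln T)\ =\ \frac{k+8(3+\ln T)\ln T}{m}.
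\]
Lemma~\ref{lem:regret} with $B=O(k+\log^2T)$ gives the regret bound. Each $\cE_{i,m}$ is given by an explicit formula and is supported on the observed values and the point $1$, so it has at most $k+1$ atoms. Each period makes one call to $\ALG$, so the running time is polynomial.
\end{proof}

\section{Strongly Monotone Problems and General Distributions}
If $\cD_i$ has no atoms, it is at Hellinger distance $1$ from every discrete estimate. As in~\cite{ZN,HG}, we therefore compare with a shift of the true distribution, which is used only in the analysis.

\begin{proof}[Proof of Theorem~\ref{thm:strong} and Remark~\ref{rem:approx}]
Theorem~\ref{thm:strong} is the case $\alpha=1$ of the remark, so assume weak monotonicity and~\eqref{eq:policy-monotone}. Take $\cM_{i,0}=\cE_{i,0}$, and $\cM_{i,m}=S_{2\eps_m}\cD_i$ for $m\ge1$. For good samples, $\bE^t\sd\bM^t$ by~\eqref{eq:good}. Then \eqref{eq:policy-monotone} and~\eqref{eq:optimism} give
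\[
f(\sigma^t|\bM^t)\ \le\ f(\sigma^t|\bE^t)\ \le\ \alpha\cdot\OPT(\bD),
\]
which is (a). For (b), Lemma~\ref{lem:shift} gives
\[
\Hel^2(\cD_i,\cM_{i,m})\ \le\ 4\eps_m^2(3+\ln T)\ =\ \frac{16(3+\ln T)\ln T}{m}.
\]
Lemma~\ref{lem:regret} with $B=O(\log^2T)$ bounds the $\alpha$-regret by $O(\sqrt{nT}\log^{3/2}T)$.
\end{proof}

\appendix
\section{Routine Variants}\label{app:variants}

\paragraph{Direction of monotonicity.}
If stochastically smaller values improve the objective, replace every value $x$ by $1-x$.

\paragraph{Maximization.}
Here $f$ is a reward, $\alpha\le1$, and the $\alpha$-regret is $\alpha T\cdot\OPT(\bD)-\sum_t\E[f(\sigma^t|\bD)]$. The inequalities in \eqref{eq:policy-monotone}, \eqref{eq:optimism} and condition (a) are reversed, so $\E[f(\sigma^t|\bM^t)]\ge\alpha\cdot\OPT(\bD)-1/T$. Lemma~\ref{lem:stability}, applied to the cost $1-f$, bounds $f(\sigma|\bE)-f(\sigma|\bD)$ by the same expression, with $Q_i(\sigma)$ still taken under $\bD$. The summation in Lemma~\ref{lem:regret} is unchanged.

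\paragraph{Finite precision.}
Theorem~\ref{thm:weak} does not require exact real arithmetic. Round the CDF of $\cE_{i,m}$ down by at most $1/T$ at each observed value below $1$, keeping it nonnegative and nondecreasing. The rounded distribution dominates $\cE_{i,m}$, so~\eqref{eq:optimism} still holds. The masses change by at most $2k/T$ in total, so its squared Hellinger distance from $\cE_{i,m}$ is at most $k/T\le k/m$. This changes $B$ by only a constant factor.

\end{document}
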